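# Safe Bayesian Optimization with Linear Models of Co-Regionalization: Each Additional Feature Can Square the Simulation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many simulator evaluations a linear model of co-regionalization needs before it tightens the error bounds used in safe multi-task Bayesian optimization. With a single feature, one evaluation per input suffices. With $H\ge2$ squared exponential features in dimension $d$, we show that the worst-case number has exact order $d^{2^{H-2}}$. The lower bound holds for known correlation matrices, noise-free simulations and adaptive sampling, so no refinement of the scaling factor avoids it. Up to logarithmic factors, it persists when noisy evaluations of both tasks are allowed. The upper bound is attained by one explicit design that does not depend on the hyperparameters.

**Keywords:** Gaussian Processes, Safe Bayesian Optimization, Co-Regionalization, Lower Bounds, Experimental Design

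## 1. Introduction

Controller gains are often tuned on the plant itself, where every trial takes time and a poor choice can destabilize the loop. Bayesian optimization (BO) saves trials by modeling the unknown cost $f$ as a Gaussian process (GP) with posterior mean $\mu$ and standard deviation $\sigma$. Its safe variants, see Sui et al. (2015), only try inputs that are certified by an error bound

$$|f(x)-\mu(x)|\le\beta^{1/2}\sigma(x).\tag{1}$$

Scaling factors $\beta$ for such bounds are given by Srinivas et al. (2010) and Lederer et al. (2019).

With many parameters, plant data alone shrink $\sigma$ slowly. Multi-task BO therefore also queries a simulator, see Bonilla et al. (2007) and Swersky et al. (2013). The intrinsic co-regionalization model (ICM) couples plant and simulator through one correlation matrix. The linear model of co-regionalization (LMC) is a sum of $H$ features, each with its own matrix, see Álvarez et al. (2012).

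Building on Capone et al. (2022), Lübsen and Eichler (2025) made (1) robust to an uncertain ICM. Lübsen and Eichler (2026) extended this guarantee to the LMC. In an experiment with eight simulations per plant evaluation, they found that the LMC outperforms the ICM, which they attribute to its ability to separate the features. Their scaling factor may be open to refinement, but every refinement is limited by the posterior under known correlations. This raises the question of how many evaluations that posterior needs to separate the features.

For the ICM, it is classical that the simulator is only needed at the target input and the plant inputs, see Wackernagel (2003). Chen et al. (2026) bound the gain of a given design in terms of its geometry, mainly for separable kernels, and Hvarfner et al. (2026) study the difficulty of estimating a task correlation. Thresholds at powers of $d$ are known for single-task kernel regression with random inputs, see Ghorbani et al. (2021) and Donhauser et al. (2021). In the frequency domain, our question resembles the approximation of radial functions by shallow networks, see Eldan and Shamir (2016) and Safran et al. (2019). To our knowledge, the cost of the best design as a function of the number of features has not been determined.

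In this manuscript, we show that this cost has worst-case order $d^{2^{H-2}}$. We give a design of that size which extracts a dimension-independent gain from every informative simulator. We then construct LMCs whose simulator almost determines the plant, yet is almost useless on smaller budgets.

## 2. Preliminaries

The input space $\mathcal X$ is the closed Euclidean unit ball of $\mathbb R^d$. The plant is the main task $f_1$ and the simulator is $f_2$. Evaluations carry independent $\mathcal N(0,\sigma_n^2)$ noise with $\sigma_n>0$, unless they are called noise-free. A *design* is a finite list of input–task pairs, with repetitions allowed.

### 2.1 Gaussian Processes and Co-Regionalization

**Assumption 1.** The pair $(f_1,f_2)$ is a centered GP with kernel

$$K(x,x')=\sum_{i=1}^H\Sigma_ik_i(x,x'),\qquad \Sigma_i=a_i\begin{pmatrix}1&r_i\\ r_i&1\end{pmatrix},$$

where $a_i>0$, $\sum_ia_i=1$ and $|r_i|<1$. The base kernels are

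$$k_i(x,x')=\exp\Big(-\sum_{l=1}^d\frac{(x_l-x_l')^2}{2\vartheta_{il}^2}\Big),\qquad\vartheta_i\in[\tfrac12,2]^d.$$

Equivalently,

$$f_2=\sum_ig_i,\qquad f_1=\sum_ir_ig_i+e,\tag{2}$$

where the $g_i$ and $e$ are independent centered GPs with kernels $a_ik_i$ and $\sum_ia_i(1-r_i^2)k_i$. If all $r_i$ agree, the model is an ICM with base kernel $\bar k=\sum_ia_ik_i$.

From now on, $\mu$ and $\sigma^2$ are the posterior mean and variance of $f_1$ under the true model. For the observation vector $y$,

$$\sigma^2(x)=\min_u\mathbb E\big(f_1(x)-u^\top y\big)^2,\tag{3}$$

where the design is held fixed in the expectation. Adaptive sampling leaves the posterior formulas unchanged. A bound on (3) for all designs therefore applies to every run of every algorithm.

### 2.2 Safety Guarantees

On a finite grid $\mathcal I\subset\mathcal X$, the bound (1) holds for $f_1$ with probability at least $1-\delta$ if $\beta=2\log(|\mathcal I|/\delta)$. For uncertain matrices, Lübsen and Eichler (2026) take a credible set $\mathcal C_\rho$ and a nominal tuple $\Sigma'$. They construct $\nu$ and $\gamma$ such that

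$$|\mu_\Sigma-\mu_{\Sigma'}|\le\nu\sigma_{\Sigma'},\qquad\sigma_\Sigma\le\gamma\sigma_{\Sigma'}\qquad\text{for all }\Sigma\in\mathcal C_\rho,$$

and use the band $\mu_{\Sigma'}\pm(\nu+\gamma\beta^{1/2})\sigma_{\Sigma'}$. Whenever $\mathcal C_\rho$ contains the true tuple, this band contains $\mu\pm\beta^{1/2}\sigma$. It thus inherits our lower bounds, which are all proved for known matrices.

### 2.3 The Gain of a Simulator

The *gain* of a design at $x$ is $1-\sigma^2(x)$. Let $G_N$ be the supremum of the gain over all designs of $N$ noise-free simulations anywhere in $\mathbb R^d$, and let $G_\infty=\sup_NG_N$. By stationarity we may take $x=0$. Noise can only lower the gain.

Let $s_i$ be the density of $\mathcal N(0,\operatorname{diag}(\vartheta_i)^{-2})$, which is the spectral density of $k_i$. Put

$$s=\sum_ia_is_i,\qquad b=\frac1s\sum_ia_ir_is_i,$$

so that $|b|\le1$. For a statistic $Y=\sum_{l\le N}w_lf_2(x_l)$, write $\hat w(\omega)=\sum_lw_le^{\mathrm i\omega^\top x_l}$. Then $\mathbb E(f_1(0)-Y)^2=1-\int b^2s+\int|\hat w-b|^2s$. Such sums approximate the real, even function $b$ arbitrarily well in $L^2(s)$. Hence

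$$G_\infty=\int b^2s,\qquad G_\infty-G_N=\inf_{w,x_1,\dots,x_N}\int|\hat w-b|^2s.\tag{4}$$

In an ICM, $b$ is constant and $G_1=G_\infty$. In general, (2) gives $G_\infty\le\sum_ia_ir_i^2$.

## 3. Simulation Budgets for LMCs

Let $H\ge2$ and

$$q=2^{H-2}.$$

Positive constants $c,C$ may change from line to line. They never depend on $d$ or on the design. In Section 3.1 they depend only on $H$ and $\sigma_n$. Afterwards they may also depend on the $a_i$ and $r_i$.

### 3.1 One Design for All LMCs

Fix a target with $\|x\|\le\frac12$ and put $h=1/(2\sqrt q)$. For each multi-index $\alpha\in\mathbb N_0^d$ with $|\alpha|\le q$, the design $X_q(x)$ evaluates the simulator $d^{q-|\alpha|}$ times at

$$x_\alpha=x+h(\sqrt{\alpha_1},\dots,\sqrt{\alpha_d})\in\mathcal X.$$

There are at most $d^j$ multi-indices of order $j$, so the design has at most $(q+1)d^q$ evaluations.

The square roots turn covariances into monomials. With $\theta_{il}=\exp(-h^2/(2\vartheta_{il}^2))$, we have $k_i(x,x_\alpha)=\theta_i^\alpha$. This allows the features to be weighted by a polynomial.

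**Lemma 2.** Let $v\in\mathbb R^d$ be a unit vector, $z_i=v^\top\theta_i$, and $p(z)=\sum_{j\le q}p_jz^j$ a real polynomial. There is a linear statistic $Y$ of the data on $X_q(x)$ with $\operatorname{cov}(Y,g_i(x))=a_ip(z_i)$ for all $i$, and

$$\mathbb E\Big(Y-\sum_ip(z_i)g_i(x)\Big)^2\le C\max_i\sum_{j=1}^q|p^{(j)}(z_i)|^2+C\sum_{j=0}^qd^{j-q}p_j^2.$$

*Proof.* See Appendix A. ∎

We therefore need a polynomial that selects one feature and has controlled derivatives at all of them. Lagrange polynomials fail when the distances between the $z_i$ have very different sizes. The remedy is to give distant nodes higher multiplicities.

**Lemma 3.** Let $0<\eta\le2\sqrt d$. Take at most $H$ nodes in $[-\sqrt d,\sqrt d]$ with pairwise distances at least $\eta$, and select one. There is a real polynomial $p$ of degree at most $q$ such that

1. $p$ equals $1$ at the selected node and $0$ at the others;
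2. $|p|\le3^q$ on the complex disk of radius $\eta$ about each node;
3. $d^{j-q}p_j^2\le(2/\eta)^{2q}$ for all $j$.

*Proof.* Let $z_1$ be the selected node, and order the others so that $D_j=|z_j-z_1|$ is nondecreasing. Set

$$p(z)=\prod_{j\ge2}\Big(\frac{z_j-z}{z_j-z_1}\Big)^{m_j},\qquad m_2=1,\quad m_j=m_2+\dots+m_{j-1}\quad(j\ge3).$$

The degree is at most $2^{H-2}$, and the first claim holds.

On the disk about $z_1$, each fraction has modulus at most $2$. On the disk about $z_l$ with $l\ge2$, the $j$th fraction has modulus at most $3D_l/\eta$ for $j<l$, at most $\eta/D_l\le1$ for $j=l$, and at most $3$ for $j>l$. The second claim follows because $\sum_{j<l}m_j\le m_l$.

On $|z|=\sqrt d$ we have $|p(z)|\le(2\sqrt d/\eta)^q$. Cauchy's estimate gives the third claim. ∎

We combine the lemmas by projecting to one dimension and clustering, as is common for Gaussian mixtures, see Moitra and Valiant (2010).

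**Theorem 4.** Under Assumption 1, the design $X_q(x)$ has the following properties.

(i) If $\|\vartheta_i-\vartheta_j\|\ge\Delta>0$ for all $i\ne j$, then $1-\sigma^2(x)\ge\sum_ia_ir_i^2-C/\Delta^2$.

(ii) Without any separation condition, $1-\sigma^2(x)\ge c\,G_\infty^{2qH^2}$.

*Proof.* Let $\xi$ be a standard Gaussian vector in the span of the $\theta_i$. Then $\mathbb P\{\|\xi\|^2>2H\}\le\frac12$. For each pair $i<j$, the event $|\xi^\top(\theta_i-\theta_j)|<H^{-2}\|\theta_i-\theta_j\|$ has probability less than $H^{-2}$. By a union bound, some $v=\xi/\|\xi\|$ gives

$$|z_i-z_j|\ge H^{-3}\|\theta_i-\theta_j\|\ge c\|\vartheta_i-\vartheta_j\|\quad\text{for all }i,j.\tag{5}$$

Moreover, $|z_i|\le\|\theta_i\|\le\sqrt d$.

(i) Let $\eta=\min_{i\ne j}|z_i-z_j|\ge c\Delta$. If $\eta<1$, the claim is trivial for large $C$. Otherwise, let $p$ be the combination of the $H$ polynomials from Lemma 3 with coefficients $r_i$. Then $p(z_i)=r_i$, and Cauchy's estimate gives $|p^{(j)}(z_i)|\le C\eta^{-j}$. By Lemma 2 and (2),

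$$\mathbb E(f_1(x)-Y)^2\le1-\sum_ia_ir_i^2+C\eta^{-2}.$$

(ii) Assume $\varepsilon=G_\infty>0$, and set $\kappa=c_0\varepsilon\le\frac12$ for a small constant $c_0$. There are fewer than $H^2$ distances $|z_i-z_j|$. So for some $\eta\in\{1,\kappa,\dots,\kappa^{H^2-1}\}$, none of them lies in $(\kappa\eta,\eta]$. The relation $|z_i-z_j|\le\kappa\eta$ is then an equivalence relation, and its classes are more than $\eta$ apart. Choose a representative of each class.

The Kullback–Leibler divergence between $s_i$ and $s_j$ is at most $C\|\vartheta_i-\vartheta_j\|^2$. Pinsker's inequality and (5) give $\int|s_i-s_j|\le C\kappa$ within a class. By (4), $\int|\sum_ia_ir_is_i|\ge\varepsilon$. Replacing each $s_i$ by its representative changes this integral by at most $C\kappa\le\varepsilon/2$. Hence some class $I$ has

$$\Big|\sum_{i\in I}a_ir_i\Big|\ge\frac{\varepsilon}{2H}.$$

Apply Lemma 3 to the representatives, selecting that of $I$. Within distance $\eta/2$ of each representative, $|p^{(j)}|\le C\eta^{-j}$ for $j\le q$. In particular, $|p(z_i)-\mathbf 1_{i\in I}|\le C\kappa$ for all $i$. For small $c_0$, the statistic of Lemma 2 satisfies

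$$|\operatorname{cov}(Y,f_1(x))|=\Big|\sum_ia_ir_ip(z_i)\Big|\ge\frac{\varepsilon}{4H},\qquad\operatorname{var}Y\le C\eta^{-2q}.$$

The best multiple of $Y$ has gain at least $c\varepsilon^2\eta^{2q}\ge c\varepsilon^{2qH^2}$. ∎

### 3.2 A Matching Lower Bound

We now show that the doubling of the degree in Lemma 3 is unavoidable. Fix any weights with $a_1=a_2$ and any correlations $r_1\ne r_2$. Give all remaining features the average correlation $\bar r=(r_1+r_2)/2$. These features serve to mask the first two, and their weights may be arbitrarily small.

For an integer $J\ge1$, a number $\Lambda\ge2$ and a dimension $d\ge4\zeta_H^2$, define

$$\zeta_1=0,\quad\zeta_i=\Lambda^{q^{i-2}}\ \ (i\ge2),\qquad t_i=1+\frac{\zeta_i}{J\sqrt d},\qquad k_i(x,x')=e^{-t_i\|x-x'\|^2/2}.\tag{6}$$

Since $1\le t_i\le\frac32$, Assumption 1 holds. Constants below do not depend on $J$ or $\Lambda$. Set

$$N_*=\big\lfloor d^q/(\Lambda\zeta_H^q)^2\big\rfloor.$$

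We compare this LMC with the ICM that has base kernel $\bar k$ and correlation $\bar r$. Its posterior mean and variance are denoted by $\bar\mu$ and $\bar\sigma^2$. The two models differ only in their cross-covariance:

$$\sum_ia_ir_ik_i=\bar r\,\bar k+\tfrac12a_1(r_1-r_2)(k_1-k_2).\tag{7}$$

For points $x_1,\dots,x_N\in\mathbb R^d$ and weights $w\in\mathbb R^N$, introduce the tensors

$$T_j(t)=\frac1{\sqrt{j!}}\sum_lw_le^{-t\|x_l\|^2/2}x_l^{\otimes j},\qquad\Psi(t)=\big(T_0(t),\dots,T_{J-1}(t)\big),$$

equipped with Euclidean norms. Expanding $e^{t x_l^\top x_{l'}}$ gives

$$F(t):=\sum_{l,l'}w_lw_{l'}e^{-t\|x_l-x_{l'}\|^2/2}=\sum_{j\ge0}t^j\|T_j(t)\|^2.\tag{8}$$

We write $\|w\|_{\bar k}^2=\sum_ia_iF(t_i)$, which is the variance of $\sum_lw_lf_2(x_l)$.

The first lemma limits how quickly a statistic can react to a change of lengthscale. It bounds the rank of a moment matrix by the number of points, an idea familiar from lower bounds for cubature, see Stroud (1971).

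**Lemma 5.** For $t\ge1$ and $m\ge0$,

$$\frac{\|\Psi^{(m)}(t)\|}{m!}\le J^m\sqrt{\min(N,d^m)\,F(t)}.$$

*Proof.* Differentiating $m$ times multiplies the $l$th term of $T_j$ by $(-\|x_l\|^2/2)^m$. Fix the first $j$ indices of $T_{j+2m}(t)$, and arrange the other entries as a $d^m\times d^m$ matrix. It has the form $A=\sum_lc_l\,x_l^{\otimes m}(x_l^{\otimes m})^\top$. Its rank is at most $\min(N,d^m)$ and its trace is $\sum_lc_l\|x_l\|^{2m}$.

Summing $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ over the fixed indices gives

$$\frac{\|T_j^{(m)}(t)\|^2}{m!^2}\le\min(N,d^m)\,\frac{(j+2m)!}{j!\,4^mm!^2}\,\|T_{j+2m}(t)\|^2.$$

Since $(2m)!\le4^mm!^2$, the fraction on the right is at most $\binom{j+2m}{2m}\le(j+1)^{2m}$. Sum over $j<J$ and use (8). ∎

The second lemma shows that each masking feature halves the usable degree. By the Taylor coefficients of $P$ at $\zeta$ we mean $P^{(j)}(\zeta)/j!$ for $j\ge0$.

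**Lemma 6.** Let $P$ be a vector-valued polynomial of degree less than $q$ whose Taylor coefficients at $\zeta_1,\dots,\zeta_H$ have norm at most $1$. Then $\|P(\zeta_2)-P(0)\|\le C/\Lambda$.

*Proof.* Let $P_i$ consist of the monomials of $P$ of degree less than $2^{i-2}$. Thus $P_H=P$ and $P_2=P(0)$. We show by descending induction that the Taylor coefficients of $P_i$ at $\zeta_1,\dots,\zeta_i$ are bounded by $C$. This holds for $i=H$.

Suppose it holds for some $i\ge3$, and put $m=2^{i-3}$. The polynomial $Q(z)=P_i(\zeta_iz)$ has degree less than $2m$. Its Taylor coefficients of order less than $m$ at $0$ and $1$ are bounded by $C\zeta_i^{m-1}$. By Hermite interpolation, every coefficient of $Q$ is a fixed linear combination of these $2m$ vectors, so it is also bounded by $C\zeta_i^{m-1}$. The coefficients of $P_i$ of degree at least $m$ are therefore bounded by $C/\zeta_i$.

Since $\zeta_i=\zeta_{i-1}^q$, all Taylor coefficients of $P_i-P_{i-1}$ at points of $[0,\zeta_{i-1}]$ are bounded by

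$$C\zeta_{i-1}^{q-1}/\zeta_i=C/\zeta_{i-1}\le C/\Lambda.$$

This completes the induction. Summing the same bound at $\zeta_2$ over $i=3,\dots,H$ proves the claim. ∎

Consequently, a statistic on few points treats the first two features almost alike.

**Lemma 7.** If $N\le N_*$, then $\|\Psi(t_2)-\Psi(t_1)\|\le C\|w\|_{\bar k}/\Lambda$.

*Proof.* By homogeneity, it suffices to prove the bound $C/\Lambda$ when $\|w\|_{\bar k}\le1$. Then $F(t_i)\le1/a_i$. Consider the entire function $\Phi(\zeta)=\Psi(1+\zeta/(J\sqrt d))$. By Lemma 5, its Taylor coefficients at every $\zeta_i$ are bounded by $C$. Its $m$th coefficient at $0$ is also bounded by $C\sqrt N d^{-m/2}$.

Let $P$ be the Taylor polynomial of $\Phi$ at $0$ of degree $q-1$. Recall that $\zeta_H/\sqrt d\le\frac12$. For $j<q$, the $j$th Taylor coefficient of $\Phi-P$ at any point of $[0,\zeta_H]$ is bounded by

$$C\sqrt N\sum_{m\ge q}\binom mj\Big(\frac{\zeta_H}{\sqrt d}\Big)^m\le C\sqrt N\Big(\frac{\zeta_H}{\sqrt d}\Big)^q\le\frac C\Lambda.$$

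Thus Lemma 6 applies to $P/C$. Adding the remainder at $\zeta_2$ gives the claim. ∎

**Theorem 8.** The LMC (6) has the following properties.

(i) If $J=1$, then $G_N\le(|\bar r|+C/\Lambda)^2$ for all $N\le N_*$. For fixed $\Lambda$, the number $N_*$ has order $d^q$.

(ii) Let $J=\lceil\log d\rceil$ and $\Lambda=J^2$, with $d$ sufficiently large. Then $N_*\ge d^q/(\log d)^C$. Every design of fewer than $N_*$ noisy evaluations in $\mathcal X$, divided arbitrarily between the two tasks, satisfies

$$|\sigma^2(x)-\bar\sigma^2(x)|\le\frac{C}{J^2}\,\bar\sigma^2(x)\qquad\text{for all }x\in\mathcal X.$$

(iii) In both cases, for $\|x\|\le\frac12$, the at most $(q+1)d^q$ simulations of $X_q(x)$ give

$$1-\sigma^2(x)\ge\bar r^2+\tfrac12a_1(r_1-r_2)^2-C(J/\Lambda)^2.$$

*Proof.* (i) For $J=1$ we have $\Psi=T_0$. Let $Y=\sum_lw_lf_2(x_l)$. By (7),

$$\operatorname{cov}(f_1(0),Y)=\bar r\operatorname{cov}(f_2(0),Y)+\tfrac12a_1(r_1-r_2)\big(T_0(t_1)-T_0(t_2)\big).$$

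By Cauchy–Schwarz and Lemma 7, its modulus is at most $(|\bar r|+C/\Lambda)\sqrt{\operatorname{var}Y}$. The gain is the maximum of $\operatorname{cov}(f_1(0),Y)^2/\operatorname{var}Y$ over the weights.

(ii) See Appendix B.

(iii) The $\zeta_i$ are at least $\Lambda$ apart, so $\|\vartheta_i-\vartheta_j\|=\sqrt d\,|t_i^{-1/2}-t_j^{-1/2}|\ge\Lambda/(4J)$. Apply Theorem 4(i), noting that $\sum_ia_ir_i^2=\bar r^2+\frac12a_1(r_1-r_2)^2$. ∎

The two bounds determine the worst-case budget up to a constant factor.

**Theorem 9.** Fix $H\ge2$, $\varepsilon\in(0,1)$ and a sufficiently small $\varepsilon'>0$. Let $M(d)$ be the least number such that, in every model satisfying Assumption 1 with $G_\infty\ge\varepsilon$, some $M(d)$ simulations in $\mathcal X$ have gain at least $\varepsilon'$ at the origin. Then

$$M(d)=\Theta\big(d^{2^{H-2}}\big)\qquad\text{as }d\to\infty.$$

The same holds for noise-free simulations.

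*Proof.* If $\varepsilon'\le c\varepsilon^{2qH^2}$, Theorem 4(ii) gives $M(d)\le(q+1)d^q$.

For the lower bound, take $J=1$, $r_2=-r_1$ and $2a_1r_1^2>\varepsilon$. For a sufficiently large constant $\Lambda$, Theorem 8(iii) gives $G_\infty\ge\varepsilon$, while Theorem 8(i) gives $G_{N_*}<\varepsilon'$. Hence $M(d)>N_*$. ∎

### 3.3 Consequences for Safe Bayesian Optimization

If $r_2=-r_1$, the comparison ICM has independent tasks. Then $\bar\mu$ and $\bar\sigma$ describe the single-task posterior, which ignores all simulations.

**Corollary 10.** In Theorem 8(ii), let $r_2=-r_1$. Consider any adaptive algorithm that makes fewer than $N_*$ evaluations.

(i) For every $x\in\mathcal X$, every interval of posterior probability at least $1-\delta$ for $f_1(x)$ is at least $1-C/J^2$ times as long as the central single-task interval of level $1-\delta$.

(ii) Suppose the plant evaluations precede the simulations. With probability at least $1-\delta$,

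$$\mu(x)+\beta^{1/2}\sigma(x)\ge\bar\mu(x)+(1-C/J)\,\beta^{1/2}\bar\sigma(x)\qquad\text{for all }x\in\mathcal I.$$

*Proof.* The shortest interval of given Gaussian probability is the central one, so Theorem 8(ii) gives (i).

For (ii), condition on the plant data and fix $x$. During the simulations, the posterior mean at $x$ is a martingale starting at $\bar\mu(x)$. Its increments are conditionally Gaussian. Their conditional variances sum to $\bar\sigma^2(x)-\sigma^2(x)$, which is at most $V_x=C\bar\sigma^2(x)/J^2$ on every run. The exponential martingale bound gives

$$\mathbb P\big\{\mu(x)-\bar\mu(x)<-\sqrt{\beta V_x}\big\}\le e^{-\beta/2}=\delta/|\mathcal I|.$$

Take a union bound and use $\sigma\ge(1-C/J^2)\bar\sigma$. ∎

Thus, if a single-task run is trapped and then consults the simulator, it certifies no more than it would by lowering $\beta$ by a vanishing fraction. By Section 2.2, this also holds for the robust band whenever $\mathcal C_\rho$ contains the true matrices.

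## 4. Examples

Table 1 lists the first worst-case budgets.

*Table 1. Order of the number of simulations needed for a fixed gain at one input.*

| Features $H$ | 1 (ICM) | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Budget | $1$ | $d$ | $d^2$ | $d^4$ | $d^8$ | $d^{16}$ |

Take $H=5$, $a_1=a_2=0.49$ and $r_1=-r_2=0.99$ in (6), with $J=1$ and $\Lambda$ large. The three minor features are uncorrelated across tasks and carry 2% of the variance. Call an input safe if $f_1(x)\le0$.

With $o(d^8)$ simulations, any algorithm has $\mathbb E\mu(0)^2=\mathbb E[1-\sigma^2(0)]\le C/\Lambda^2$. With high probability, the posterior probability that the origin is safe stays close to one half. With $9d^8$ simulations, we can achieve $\sigma(0)\le0.2$. The origin is then certified at level 95% whenever $\mu(0)\le-0.33$, which has probability above one third. Without the three minor features, $2d$ simulations would suffice.

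For overlapping features, Theorem 4 guarantees only part of $G_\infty$. The next result shows that this cannot be improved to the full gain with any fixed polynomial budget. It applies to two features with the correlations $0.85$ and $0$ used by Lübsen and Eichler (2026).

**Proposition 11.** Let $H=2$, with arbitrary fixed weights and $r_1\ne r_2$. Let $k_i(x,x')=e^{-t_i\|x-x'\|^2/2}$, where $t_1=1$ and $t_2=1+d^{-1/2}$. For every integer $m\ge1$,

$$\liminf_{d\to\infty}\,(G_\infty-G_{d^m})>0.$$

*Proof.* See Appendix C. ∎

## 5. Conclusion

We determined the worst-case number of simulations that an LMC needs to tighten an error bound at a given input. Each feature beyond the second squares this number. Up to logarithmic factors below that budget, the exact LMC posterior variance can agree with that of an ICM, or of a single-task model, to within a factor $1+o(1)$. Better scaling factors and better estimates of the correlation matrices cannot remove this limit.

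The lower bounds are worst-case and asymptotic. They use nearby lengthscales and, for larger $H$, very large dimensions, so they do not conflict with the four-dimensional experiment of Lübsen and Eichler (2026). They concern error bounds and certified inputs rather than regret. Regret bounds and other base kernels are left open.

## Appendix A. Proof of Lemma 2

Write $P(\theta)=p(v^\top\theta)=\sum_\alpha P_\alpha\theta^\alpha$, where $P_\alpha=p_{|\alpha|}\binom{|\alpha|}{\alpha}v^\alpha$. Let $\bar y_\alpha$ be the average observation at $x_\alpha$, and set $Y=\sum_\alpha P_\alpha\bar y_\alpha$. Then

$$\operatorname{cov}(Y,g_i(x))=a_iP(\theta_i)=a_ip(z_i).$$

The error $Y-\sum_ip(z_i)g_i(x)$ splits into independent contributions from the noise and from each feature.

For the noise, the multinomial theorem and $\binom j\alpha\le j!$ give

$$\sum_{|\alpha|=j}\binom j\alpha^2v^{2\alpha}\le j!.\tag{9}$$

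Its contribution is therefore $\sigma_n^2\sum_\alpha d^{|\alpha|-q}P_\alpha^2\le\sigma_n^2\,q!\sum_jd^{j-q}p_j^2$.

For feature $i$, let $\omega$ have density $s_i$. Its coordinates are independent. Define a linear map $\mathcal R$ on polynomials by

$$\mathcal R[\theta^\alpha]=\prod_{l=1}^de^{\mathrm ih\sqrt{\alpha_l}\,\omega_l}.$$

By the spectral representation, the feature contributes $a_i\,\mathbb E|\mathcal R[P]-P(\theta_i)|^2$. Expand $P$ about $\theta_i$:

$$P(\theta)=\sum_\alpha c_\alpha(\theta-\theta_i)^\alpha,\qquad c_\alpha=\frac{p^{(|\alpha|)}(z_i)}{|\alpha|!}\binom{|\alpha|}{\alpha}v^\alpha.$$

We have $\mathcal R[(\theta-\theta_i)^\alpha]=\prod_lZ_{l,\alpha_l}$, where

$$Z_{l,m}=\sum_{j=0}^m\binom mj(-\theta_{il})^{m-j}e^{\mathrm ih\sqrt j\,\omega_l}.$$

Here $Z_{l,0}=1$ and $|Z_{l,m}|\le2^m$. Since $\mathbb Ee^{\mathrm ih\sqrt j\,\omega_l}=\theta_{il}^j$, we also have $\mathbb EZ_{l,m}=0$ for $m\ge1$.

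By independence, products whose multi-indices have different supports are orthogonal. At most $2^q$ multi-indices of order at most $q$ share a support, and each product has modulus at most $2^q$. Cauchy–Schwarz within each support and (9) yield

$$\mathbb E|\mathcal R[P]-P(\theta_i)|^2\le8^q\sum_{\alpha\ne0}c_\alpha^2\le8^q\sum_{j=1}^q|p^{(j)}(z_i)|^2.$$

Summing with the weights $a_i$ completes the proof. ∎

## Appendix B. Proof of Theorem 8(ii)

With these parameters, $N_*=\lfloor d^qJ^{-4-4q^{H-1}}\rfloor$, which gives the stated size.

Let $x_1,\dots,x_N$ consist of the design inputs and the target $x$, so that $N\le N_*$. Fix a weight vector $u$ in (3) and write

$$f_1(x)-u^\top y=\sum_lw_lf_1(x_l)+\sum_l\tilde w_lf_2(x_l)+\text{noise}.$$

Let $V$ and $\bar V$ be its variances under the LMC and the comparison ICM. It suffices to prove $|V-\bar V|\le C\bar V/\Lambda$ for every $u$, and then minimize over $u$.

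Let $K_i$ be the Gram matrix of $k_i$ on these points. By (7) and Cauchy–Schwarz,

$$V-\bar V=a_1(r_1-r_2)\,w^\top(K_1-K_2)\tilde w,\tag{10}$$

$$\bar V\ge(1-|\bar r|)\big(\|w\|_{\bar k}^2+\|\tilde w\|_{\bar k}^2\big)+\sigma_n^2\|u\|^2.\tag{11}$$

We also need

$$\|w\|_1\|\tilde w\|_1\le(1+\|u\|_1)^2\le CN\bar V.\tag{12}$$

If $\|u\|_1\le\frac12$, the triangle inequality in $L^2$ for the noise-free part gives $\bar V\ge\frac14$, which implies (12). Otherwise $(1+\|u\|_1)^2\le9N\|u\|^2$, and (11) implies (12).

Define $\tilde T_j$ and $\tilde\Psi$ with the weights $\tilde w$. Polarizing (8) gives

$$w^\top K_i\tilde w=\sum_{j\ge0}t_i^j\langle T_j(t_i),\tilde T_j(t_i)\rangle,\qquad i=1,2.$$

All points lie in the unit ball and $t_i\le2$. By (12), the terms with $j\ge J$ therefore contribute at most

$$\|w\|_1\|\tilde w\|_1\sum_{j\ge J}\frac{2^j}{j!}\le CN\frac{2^J}{J!}\,\bar V.$$

For $j<J$, we have $0\le t_i^j-1\le e^{\Lambda/\sqrt d}-1\le2\Lambda/\sqrt d$. By (8) and (11), both $\|\Psi(t_i)\|$ and $\|\tilde\Psi(t_i)\|$ are at most $C\sqrt{\bar V}$. The sum of these terms thus differs from $\langle\Psi(t_i),\tilde\Psi(t_i)\rangle$ by at most $C\Lambda\bar V/\sqrt d$.

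Finally, Lemma 7, applied to $w$ and to $\tilde w$, gives

$$\big|\langle\Psi(t_1),\tilde\Psi(t_1)\rangle-\langle\Psi(t_2),\tilde\Psi(t_2)\rangle\big|\le C\bar V/\Lambda.$$

Inserting these estimates into (10), we obtain

$$|V-\bar V|\le C\Big(\frac1\Lambda+\frac{\Lambda}{\sqrt d}+d^q\,\frac{2^J}{J!}\Big)\bar V.$$

Since $J=\lceil\log d\rceil$, the factor $2^J/J!\le(2e/J)^J$ decays faster than every power of $d$. For large $d$, the first term dominates. ∎

## Appendix C. Proof of Proposition 11

Take any $N=d^m$ points and weights, and let $E^2=\int|\hat w-b|^2s$. By (4), we must bound $E$ away from zero uniformly over these choices. We may assume $E\le1$. Then $\int|\hat w|^2s\le4$, so $F(1)\le4/a_1$.

For $\zeta\in[0,1]$ and $d\ge4$, let $\pi_\zeta$ be the density of $\mathcal N(0,(1+\zeta/\sqrt d)I)$. Define

$$\phi(\zeta)=\int\hat w\,\pi_\zeta=T_0(1+\zeta/\sqrt d),\qquad B_d(\zeta)=\int b\,\pi_\zeta.$$

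A Gaussian integral gives $\int\pi_\zeta^2/s_1=(1-\zeta^2/d)^{-d/2}\le C$. By Cauchy–Schwarz, $|\phi-B_d|\le CE$ on $[0,1]$.

By Lemma 5 with $J=1$, the $j$th Taylor coefficient of $\phi$ at $0$ is at most $Cd^{(m-j)/2}$ in modulus. Hence, on $[0,1]$, the function $B_d$ lies within $C(E+d^{-1/2})$ of a polynomial of degree at most $m$.

Now $b=\chi(\log(s_2/s_1))$, where

$$\chi(z)=\frac{a_1r_1+a_2r_2e^z}{a_1+a_2e^z},\qquad\log\frac{s_2}{s_1}=-\frac d2\log t_2+\frac{\|\omega\|^2}2\Big(1-\frac1{t_2}\Big).$$

Under $\pi_\zeta$, the variable $(\|\omega\|^2-d)/\sqrt d$ converges in distribution to $\mathcal N(\zeta,2)$. Thus $\log(s_2/s_1)$ converges to $\mathcal N(\zeta/2-\frac14,\frac12)$. It follows that $B_d$ converges pointwise to

$$B(\zeta)=\mathbb E\,\chi\big(\zeta/2-\tfrac14+Z/\sqrt2\big),\qquad Z\sim\mathcal N(0,1).$$

On $\mathbb R$, the function $B$ is real analytic, bounded and strictly monotone. It therefore agrees with no polynomial on $[0,1]$. So there are $m+2$ fixed points of $[0,1]$ at which its divided difference $D$ of order $m+1$ is nonzero.

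This divided difference annihilates polynomials of degree at most $m$. Applying it to $B_d$ gives

$$|D|-o(1)\le C_m(E+d^{-1/2}),$$

where neither $C_m$ nor the $o(1)$ term depends on the design or the weights. Hence $E\ge|D|/(2C_m)$ for all large $d$. ∎
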